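# Near-Sharp Risk Bounds for Exact Gaussian RKME Specifications of Continuous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware publishes a model together with a specification, most often a reduced kernel mean embedding (RKME): $m$ weighted points fitted to $n$ training records in $\mathbb R^d$. How large can $m$ be before individual records are exposed? The existing bound on this incremental risk covers only Lipschitz attacks, relies on nondegeneracy and coupling hypotheses, and is developed for $m\le\sqrt n$. We remove these restrictions for the globally optimal Gaussian RKME on a cube, assuming polynomial bounds on its weights and on the data density. Against every adversary, and at infinite precision, the incremental risk in any game about a random training record is $O(\sqrt{(md\,n^{\varepsilon}+\mathrm{TC})/n})$ for every $\varepsilon>0$, uniformly in $d$. Here $\mathrm{TC}$ measures how dependent the records become once the model is known. In fixed dimension, $n^\varepsilon$ improves to a polylogarithm. Moreover, for every bounded density and $(\log n)^d\le m\le n$, an explicit attack on the specification alone gains order $\sqrt{m/n}$. The privacy threshold is therefore nearly linear in $n$. Worst-case examples show that neither $d$ nor $\mathrm{TC}$ can be dropped from the general bound.

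## 1. Introduction

A learnware system lets users find trained models without seeing the developers' data (Zhou, 2016; Zhou & Tan, 2024). Each model carries a public specification, and the standard choice is the RKME (Wu et al., 2023). It is computed deterministically from the training set, with no added noise. The paradigm thus depends on the claim that a noiseless reduced set protects the records it summarizes.

Lei, Tan and Zhou (2026) gave this claim a precise form. They define the *risk of specification* as the increase in an optimal adversary's success probability when the specification is added to the model. Their RKME bound, however, concerns a smaller quantity, in which the adversary sees the specification only through Lipschitz functions of bounded RKHS statistics. It also assumes that the conditional datasets can be coupled by changing one record, and that the reduced set is polynomially nondegenerate. Under these hypotheses they justify the size $m=\sqrt n$.

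The unrestricted risk calls for a different argument. Stability does not control it, because an adversary can read arbitrarily small changes. Counting parameters does not control it either, because one real number can encode a whole dataset. In addition, polynomial nondegeneracy fails for large $m$ on a bounded domain of fixed dimension (Section 4.1).

We bound the unrestricted risk for optimal Gaussian RKMEs with bounded weights and continuous data on a cube. Our contributions are as follows.

- We prove that the risk is at most $\sqrt{(md\,n^{o(1)}+\mathrm{TC})/n}$, up to a constant, for every model and every record-level game, when the weight and density bounds are polynomial (Theorem 4.6 and Corollary 4.7). For models with $\mathrm{TC}=o(n)$, protection persists up to $md=n^{1-\varepsilon}$.

- We prove the structural facts behind this bound. Optimal reduced sets are automatically regular with high probability. They can be computed exactly from low-degree moments of a slightly perturbed dataset. Exact moments of any degree behave like a sample compression scheme.

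- We give matching attacks. In fixed dimension, the membership risk of the specification alone is $\sqrt{m/n}$ up to polylogarithmic factors, for every bounded density and $(\log n)^d\le m\le n$. At $m=\sqrt n$ it is thus about $n^{-1/4}$. Two further constructions show that the dependence on $d$ and on the model is necessary (Theorems 5.1–5.3).

## 2. Preliminaries and Risk of Specification

### 2.1. Learnware and Exact RKME Specifications

Features lie in the cube $\mathcal X=[-d^{-1/2},d^{-1/2}]^d$, which is inscribed in the unit ball. Let $\lambda$ be its uniform probability measure, and $\lambda_A$ the uniform measure on a set $A$ of coordinates. The kernel is $k_z(y)=\exp(-|z-y|^2/2\sigma^2)$, with RKHS $\mathcal H$ and norm $\|\cdot\|$. Constants $c,C$ depend only on $\sigma$, and $C_d$ may also depend on $d$.

The developer holds $D=(S_1,\dots,S_n)\sim P^n$, where $S_i=(X_i,Y_i)$, and trains a possibly randomized model $f$. All spaces are standard Borel. We identify a signed measure with its embedding, so $\langle Q,g\rangle=\int g\,dQ$. For $x\in\mathcal X^n$, put $\mu_x=n^{-1}\sum_i k_{x_i}$.

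Fix $B\ge1$. Let $\mathcal Q$ be the set of measures $Q=\sum_j\beta_j\delta_{z_j}$ with at most $m$ atoms in $\mathcal X$ and $\|Q\|_1=\sum_j|\beta_j|\le B$. One may also require $\beta_j\ge0$, and all results hold for both versions. The *exact RKME* is any Borel selection

$$R(x)\in\arg\min_{Q\in\mathcal Q}\|\mu_x-Q\|.$$

For nonnegative weights, $B=2e^{1/\sigma^2}$ imposes no restriction, since a minimizer satisfies $e^{-1/\sigma^2}\|Q\|_1\le\|Q\|\le2$.

**Definition 2.1** (Spread distribution). A law $\pi$ on $\mathcal X$ is *$\kappa$-spread*, with $\kappa\ge1$, if for every $A\subseteq[d]$ there is a probability measure $\pi'$ on the remaining coordinates such that $\pi\le\kappa^{|A|}\lambda_A\otimes\pi'$.

Examples include laws with density at most $\kappa$ relative to $\lambda$, products of one-dimensional relative densities bounded by $\kappa$, and all mixtures of these. Our upper bounds depend on $\kappa$ and $B$ through their logarithms. We write

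$$\ell=\log(8n\kappa B),\qquad s=m^{1/d}.$$

### 2.2. Record-Level Games and Posterior Dependence

In a *record-level game* $\mathcal G$, the challenger draws $i$ uniformly from $[n]$. It then generates a finite target $T$ and side information $\nu$ from $(i,S_i)$ and fresh randomness. Both canonical games of Lei et al. (2026) have this form. In membership inference (MIA), a fair bit $T$ decides whether $\nu$ is $S_i$ or a fresh record. In attribute inference, $T$ and $\nu$ are functions of $S_i$.

Let $G_0^\star$ and $G_1^\star$ be the largest probabilities of guessing $T$ from $(f,\nu)$ and from $(f,R,\nu)$. Following Lei et al. (2026), the risk of specification is

$$\Delta_{\mathcal G}=G_1^\star-G_0^\star .$$

Both suprema range over all measurable randomized rules.

**Definition 2.2** (Posterior dependence). Let

$$\mathrm{TC}_\kappa(f)=\inf\ \mathbb E\,\mathrm{KL}\Big(\mathcal L(D\mid f)\,\Big\|\,\bigotimes_{i=1}^n\pi_i(\cdot\mid f)\Big),$$

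where the infimum is over probability kernels $\pi_i$ on records whose feature marginals are $\kappa$-spread.

If the posterior feature marginals are $\kappa$-spread, this is the expected total correlation of the posterior. If $P_X$ is $\kappa$-spread, taking $\pi_i=P$ gives $\mathrm{TC}_\kappa(f)\le I(D;f)$. It can be much smaller. For uniform features, a model that stores the first $n/2$ feature vectors to $b$ bits per coordinate has $\mathrm{TC}_{2^b}(f)=0$.

## 3. Specification Risk via Compressibility

We first identify a property that replaces description length for real-valued outputs. The proofs for this section and the next two are in Appendices C–E.

**Definition 3.1** (Compressible statistic). A Borel map $F$ on $\mathcal X^n$ is *$K$-compressible on $E$*, with $K\ge1$, if there are a probability measure $\rho$ and Borel sets $E_U$ covering $E$, indexed by $U\subseteq[n]\times[d]$ with $|U|\le K$, such that

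$$\lambda_U\{x_U:\ x\in E_U,\ F(x)\in\mathcal A\}\le e^K\rho(\mathcal A)\tag{1}$$

for every Borel set $\mathcal A$ and every value of the remaining coordinates $x_{-U}$.

In words, the randomness in at most $K$ scalar coordinates hides all but $K$ nats about the others. The choice of those coordinates may depend on the data.

**Theorem 3.2** (Compressibility controls incremental risk). *If a specification generator is $K$-compressible on $E$, then for every model, every record-level game and every $\kappa\ge1$,*

$$\Delta_{\mathcal G}\le 2P_X^n(E^c)+C\sqrt{\frac{\mathrm{TC}_\kappa(f)+K\log(8nd\kappa)}{n}} .$$

## 4. RKME Compressibility via Moments

Call a positive number *moderate* if it is at most $\exp(s\ell^C)$. In Theorems 4.2, 4.3 and 4.5 we assume that $P_X$ is $\kappa$-spread and that $n\ge Cmd\ell$.

### 4.1. Regularity of Optimal Reduced Sets

Suppose $(r+1)^d<m$. Then any $m$ atoms carry a unit weight vector that annihilates all polynomials of degree at most $r$. By Taylor expansion, their kernel Gram matrix has an eigenvalue at most $Cme^{-2r}$. In fixed dimension, no polynomial lower bound on that eigenvalue is therefore possible. Optimality does force a lower bound on the exponential scale.

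**Definition 4.1** (Poised reduced set). A measure $Q\in\mathcal Q$ is *$M$-poised* if it has exactly $m$ atoms, all $|\beta_j|\ge1/M$, and $\|\omega\|\ge\|\omega\|_1/M$ for every signed measure $\omega$ on those atoms.

**Theorem 4.2** (Automatic regularity). *There are a moderate $M$ and a compact set $E$ with $P_X^n(E)\ge1-5/n$ such that, for all $x\in E$, the measure $Q=R(x)$ is $M$-poised and*

$$\|\mu_x-Q'\|^2-\|\mu_x-Q\|^2\ge\|Q'-Q\|^2/M\qquad\text{for all }Q'\in\mathcal Q.\tag{2}$$

Regularity at this scale yields a compression bound of order $m^{1+1/d}d$, up to logarithms. This is nearly optimal for large $d$. For $d=1$ it stops at $m\approx\sqrt n$, and the next two theorems remove this loss.

### 4.2. Moment Simulation and Risk Control

Let $\mathrm{Mom}_L(x)=\big(\sum_i x_i^\alpha\big)_{1\le|\alpha|\le L}$. The RKME depends on moments of all orders. We show that the entire effect of the high orders can be reproduced by moving a few coordinates.

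**Theorem 4.3** (Exact simulation). *There are $L\le s\ell^C$, a Borel map $R_0$, and Borel maps $x\mapsto U(x)$ and $x\mapsto x'\in(2\mathcal X)^n$ on $E$ with the following properties. The set $U(x)$ consists of $m(d+1)$ coordinates, $x'$ agrees with $x$ outside it, and*

$$R(x)=R_0(\mathrm{Mom}_L(x')).$$

*If $U(x)=U(y)$ and $x,y$ agree outside this set, then $|x'-y'|\ge|x-y|/2$.*

**Theorem 4.4** (Compressibility of moments). *For all $n,L\ge1$, the map $\mathrm{Mom}_L$ is $C_dL^d\log(2n)$-compressible outside a Lebesgue-null set.*

Theorem 4.4 requires no conditioning of the moment map, which can be exponentially ill-conditioned. Combining the two theorems gives the second bound below.

**Theorem 4.5** (Compressibility of RKME). *Outside a null subset of $E$, the exact RKME is $K_{m,d}$-compressible on $E$, where*

$$K_{m,d}=\min\big\{m^{1+1/d}d\,\ell^{C},\ C_d\,m\,\ell^{Cd}\big\}.\tag{3}$$

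We can now state the main result.

**Theorem 4.6** (Unrestricted specification risk). *Let $P_X$ be $\kappa$-spread. For all $n,m,d$, every model and every record-level game, the exact RKME satisfies*

$$\Delta_{\mathcal G}\le C\sqrt{\frac{K_{m,d}+\mathrm{TC}_\kappa(f)}{n}},$$

*with $K_{m,d}$ of the form (3).*

**Corollary 4.7** (All dimensions). *If also $\kappa,B\le n^a$, then for every $\varepsilon>0$,*

$$\Delta_{\mathcal G}\le C_{\sigma,a,\varepsilon}\sqrt{\frac{md\,n^\varepsilon+\mathrm{TC}_\kappa(f)}{n}}.$$

## 5. Attack Instantiations and Trade-Off

We now show that each term in Theorem 4.6 corresponds to an attack. The first two attacks use a constant model, for which $\mathrm{TC}_\kappa(f)=0$.

**Local-count membership inference.** An accurate reduced set lets the adversary count, in a smoothed sense, the records within distance about $m^{-1/d}$ of a candidate.

**Theorem 5.1** (Every bounded density). *Fix $d$ and $\kappa$. There are $c_0,n_0>0$, depending only on $d,\kappa,\sigma$, such that the following holds. If $P_X\le\kappa\lambda$, $n\ge n_0$, $(\log n)^d\le m\le n$, and the model is constant, then*

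$$c_0\sqrt{m/n}\ \le\ \Delta_{\mathrm{MIA}}\ \le\ C_d\,\ell^{Cd}\sqrt{m/n}.$$

**Cluster-mean membership inference.** On clustered data, each atom reveals a $d$-dimensional mean.

**Theorem 5.2** (Dependence on dimension). *Let $n\ge C$ and $n\ge m\max\{d,3\log n\}$. There is a $\kappa$-spread $P_X$, with $\log\kappa\le m^{1/d}(\log 8nB)^C$, for which the constant model has $\Delta_{\mathrm{MIA}}\ge c\sqrt{md/n}$.*

If $d\to\infty$ and $B$ is polynomial in $n$, these distributions have $s\ell=n^{o(1)}$. By Theorem 4.6, their risk is then $n^{o(1)}\sqrt{md/n}$.

**Unlocking the model.** A specification can also act as a key to information that the model holds in unusable form.

**Theorem 5.3** (Dependence on the model). *Let $P_X=\lambda$, $2\le m<n$ and $1\le b\le n$. There is a randomized $b$-bit model, so that $\mathrm{TC}_1(f)\le b\log2$, whose membership game satisfies*

$$G_0^\star\le\tfrac12+n^{-1/2},\qquad G_1^\star\ge\tfrac12+c\sqrt{b/n}.$$

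Thus even a two-point specification can add constant risk to a model that is nearly harmless alone.

**Specification size choice.** Fix the dimension and a density bound, and let $B$ be polynomial in $n$. The risk of the specification alone vanishes for $m\le n/(\log n)^{C_d}$, and it is bounded away from zero when $m$ is a fixed fraction of $n$. The square-root size is therefore safe. However, by (9) below, $m=\lceil(\log n)^d\rceil$ already makes the approximation error $o(n^{-1/2})$. This smaller size lowers the risk from about $n^{-1/4}$ to about $n^{-1/2}$.

## 6. Discussions

The guarantee averages over the dataset and over the challenged record. It is not differential privacy, and it allows a small fraction of records to be exposed. It concerns global minimizers, bounded weights, and a bandwidth comparable to the diameter of the domain. We do not analyze the iterates of a particular optimizer, and we have not optimized the logarithmic factors.

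A specification rounded to $b$ bits per parameter is trivially $O(mdb)$-compressible. That bound deteriorates as precision increases. Theorem 4.6 covers the exact object, and hence every rounding of it at once.

For arbitrary data on the cube, including discrete data, one may generate the specification from $(1-\tau)X_i+\tau V_i$ with independent $V_i\sim\lambda$. Treating the original record as the label, Theorem 4.6 applies with $\kappa=1/\tau$. An inverse-polynomial $\tau$ suffices.

## 7. Concluding Remarks

For exact Gaussian RKMEs of spread data, we have bounded the risk of specification against all adversaries, with no regularity or coupling hypothesis. The bound is governed by the number of released parameters and by the dependence that the model creates among records. Both contributions are necessary. Extending the rate to rough kernels and to arbitrary local minima remains open.

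## A. Related Work

**Learnware.** Lei et al. (2024) use geometric methods to study record disclosure and inference attacks when the specification is released alone. Lei et al. (2026) is the closest work, and the games and the risk are theirs. Our lower bounds do not contradict their rates, which concern a restricted class of attacks.

**Privacy.** Using the randomness of the data in place of added noise is the premise of noiseless privacy (Bhaskar et al., 2011). Aubinais et al. (2023) prove $O(n^{-1/2})$ membership bounds for functions of a fixed empirical mean, with a constant that depends on its distribution and dimension. Sankararaman et al. (2009), Dwork et al. (2015), and Azize and Basu (2025) analyze attacks on high-dimensional means. The test in Theorem 5.2 is an inner-product attack of this kind, applied within a cluster. These results do not cover a nonconvex estimator of growing dimension that depends on infinitely many moments. Theorem 5.3 adapts an idea of Dwork and Naor (2010): side information can be encrypted with a key extracted from the release.

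**Theoretical tools.** Definition 3.1 is a continuous relative of sample compression (Littlestone & Warmuth, 1986). The change of measure in Theorem 3.2 follows Russo and Zou (2016) and Xu and Raginsky (2017). Lemma D.5 is a quantitative Sard theorem in the tradition of Yomdin (1983), and we prove the form we need. We also use classical devices: a Frank–Wolfe step, Carathéodory reduction, maximal-volume submatrices, the matrix-pencil form of Prony's method, and touching paraboloids.

## B. Background and Notations

**Conventions.** We may assume $md\le n$ in the upper bounds for RKME. The letters $M,M',M_1,\dots$ denote moderate numbers. They may increase finitely many times and do not depend on $x$ or $Q$. A degree is *admissible* if it is at most $s\ell^C$. Polynomials in $n,\kappa,B$ are moderate, as are $M^{\ell^C}$ and, for admissible $r$, $(Cdr)^{Cr}$.

**Gaussian expansions.** Let $w(z)=e^{-|z|^2/2\sigma^2}$. The functions $w(z)z^\alpha/(\sigma^{|\alpha|}\sqrt{\alpha!})$ form an orthonormal basis of $\mathcal H$. Hence $z\mapsto k_z$ extends to an entire map with $\|k_z\|\le e^{|z|^2/\sigma^2}$. Every $g\in\mathcal H$ is entire and bounded by $C\|g\|$ on the complex ball of radius 20.

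By Cauchy's estimates, the degree-$r$ Taylor polynomial of $g$ at any point of $\mathcal X$ approximates $g$ and its first three derivatives within $Ce^{-r}\|g\|$, up to distance 2. The same holds in $\mathcal H$ for the Taylor polynomial of $k_z$ at the origin,

$$k_z^r=\sum_{|\alpha|\le r}z^\alpha h_\alpha,\qquad \|h_\alpha\|\le Cd^{r/2}.$$

Cauchy's estimate at radius $\sqrt r$ gives the sharper bound $\sup_{\mathcal X}\|k_z-k_z^r\|\le C^rr^{-r/2}$.

**Polynomial norms.** For $q$ of degree at most $r$, Markov's inequality gives $|\partial^\alpha q(0)|\le(r^2\sqrt d)^{|\alpha|}\sup_{\mathcal X}|q|$. So for admissible $r$, the coefficient $\ell_1$-norm, $\sup_{\mathcal X}|q|$ and $\|wq\|$ agree up to moderate factors.

**Maximal volume.** Let a $p\times q$ matrix $Z$ have $p$-th singular value at least $\gamma>0$. Let $A$ be a $p\times p$ submatrix of largest absolute determinant. By Cramer's rule, the entries of $A^{-1}Z$ lie in $[-1,1]$. Hence $\|A^{-1}\|\le\sqrt{pq}/\gamma$.

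**Cited results.**

1. *Remez inequality* (Brudnyi & Ganzburg, 1973). For a polynomial $q$ of degree at most $r$ on a convex body in $\mathbb R^a$, the set $\{|q|<(\delta/4a)^r\sup|q|\}$ has relative volume at most $\delta$.
2. *Cartan's estimate* (Levin, 1964, Ch. I, Thm. 11). Let $F$ be holomorphic on $|\zeta|\le6e$, with $F(0)=1$ and $|F|\le A$. For $\delta\in(0,1)$, the set $\{t\in[0,3]:|F(t)|<A^{-C\log(2/\delta)}\}$ has length at most $\delta$.
3. *Nets* (Goldberg & Jerrum, 1995; Haussler & Welzl, 1987). Suppose that, for each point, membership in a set of a class is decided by the sign of a polynomial of degree at most $r$ in $q$ parameters. Then the class has VC dimension at most $Cq\log(2r)$. If $n\ge C(q\log(2r)+\log n)$, then with probability at least $1-1/n$ an i.i.d. sample of size $n$ meets every set in the class of probability at least $1/4$.
4. *Components* (Milnor, 1964). A subset of $\mathbb R^d$ defined by non-strict polynomial inequalities whose degrees sum to $r$ has at most $(r+2)^d$ connected components.
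5. *Bézout's bound.* A system of $q$ polynomial equations of degree at most $r$ in $q$ unknowns has at most $r^q$ nondegenerate solutions.

**Derivatives.** Put $p=m(d+1)$, $\theta=(\beta_j,z_j)_j\in\mathbb R^p$ and $\Phi(\theta)=\sum_j\beta_jk_{z_j}$. For $Q=\Phi(\theta)$ and $a=(a_j,v_j)_j\in\mathbb R^p$, let

$$T_Qa=\sum_j(a_j+v_j\cdot\nabla_z)k_z\big|_{z=z_j},\qquad V_Q=\operatorname{range}T_Q.$$

The adjoint $T_Q^*g$ lists the values and gradients of $g$ at the atoms. Let $D_x$ be the derivative of $x\mapsto\mu_x$, so that $D_x^*g=(\nabla g(x_i)/n)_i$.

## C. Proofs for Section 3

**Proof of Theorem 3.2.** Fix kernels $\pi_i$ as in Definition 2.2, with expected divergence $H<\infty$. For measurable functions $g_i$ with values in $[0,1]$, put

$$W=\sum_i\Big[g_i(f,R,S_i)-\int g_i(f,R,\cdot)\,d\pi_i(\cdot\mid f)\Big].$$

Fix $f$ and $0<t\le1$, and draw $D$ from $\Pi=\bigotimes_i\pi_i(\cdot\mid f)$. A set $U$ meets at most $K$ records, whose terms contribute a factor of at most $e^K$ to $e^{tW}$. Condition on the other records. By spreadness and (1), the conditional law of $R$ restricted to $E_U$ is at most $(e\kappa)^K\rho$. Since $\rho$ does not depend on those records, Fubini's theorem and Hoeffding's lemma give

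$$\mathbb E_\Pi[\mathbf 1_{E_U}e^{tW}]\le(e^2\kappa)^Ke^{nt^2/8}.$$

There are at most $(nd+1)^K$ sets $U$. Put $K'=K\log(8nd\kappa)$. Applying the Donsker–Varadhan inequality to $t\mathbf 1_EW$, conditionally on $f$, gives

$$t\,\mathbb E[\mathbf 1_EW]\le H+CK'+nt^2/8$$

under the true law. Take $t=\sqrt{(H+K')/n}$; if this exceeds 1, the next bound is trivial. Since $|W|\le n$, and $g_i$ may be replaced by $1-g_i$,

$$|\mathbb EW|/n\le\epsilon:=P_X^n(E^c)+C\sqrt{(H+K')/n}.$$

Now consider a reference game in which $(f,R)$ has its true law but the challenged record is drawn afresh from $\pi_i(\cdot\mid f)$. For any adversary, let $g_i$ be its success probability given $f$, $R$, the index $i$ and the record. The last display shows that its gains in the two games differ by at most $\epsilon$.

In the reference game, $R$ is independent of $(T,\nu)$ given $f$, so its two optimal gains coincide. Hence $\Delta_{\mathcal G}\le2\epsilon$. Take the infimum over the kernels. $\square$

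## D. Proofs for Section 4

### D.1. Optimal reduced sets are poised

**Lemma D.1** (Residual). *With probability at least $1-1/n$, $\min_{Q\in\mathcal Q}\|\mu_X-Q\|\ge1/M$.*

*Proof.* Put $d'=\min\{d,\lceil\log_2(m+1)\rceil\}$ and $t=\lceil(m+1)^{1/d'}\rceil\le3s$. Consider polynomials in the first $d'$ coordinates, of degree less than $t$ in each. They form a space of dimension greater than $m$, and their total degree is at most the admissible number $r=d't$.

For each $i\le m+1$, choose such a polynomial $q_i$ of supremum norm 1 that vanishes at the other $m$ points among $X_1,\dots,X_{m+1}$, as a function of those points only. Apply the Remez inequality with $\delta=\kappa^{-d'}n^{-2}$. By spreadness and a union bound, with probability at least $1-1/n$ all $|q_i(X_i)|\ge(\delta/4d')^r\ge1/M$.

Given $Q$, choose a unit vector $a\in\mathbb R^{m+1}$ such that $q=\sum_ia_iq_i/q_i(X_i)$ vanishes at the atoms of $Q$. Then

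$$\langle\mu_X-Q,wq^2\rangle\ge n^{-1}\sum_{i\le m+1}w(X_i)a_i^2\ge c/n,$$

while $\|wq^2\|$ is moderate. $\square$

**Lemma D.2** (Exchange). *A minimizer $Q$ with residual $\eta=\|\mu_x-Q\|>0$ is $4(B+1)^4\eta^{-4}$-poised.*

*Proof.* Note that $\eta\le1$. Let $Q'\in\mathcal Q$ have at most $m-1$ atoms, and put $h=\mu_x-Q'$. By averaging, some $i$ satisfies $\langle h,k_{x_i}-Q'\rangle\ge\|h\|^2\ge\eta^2$. With $t=\eta^2/(B+1)^2$, the measure $(1-t)Q'+t\delta_{x_i}$ is feasible. Optimality of $Q$ gives

$$\eta^2\le\|h\|^2-2t\eta^2+t^2(B+1)^2=\|h\|^2-\frac{\eta^4}{(B+1)^2}.$$

Therefore

$$\|Q-Q'\|\ge\|h\|-\eta\ge\eta_1:=\frac{\eta^4}{2(B+1)^3}.$$

In particular, $Q$ has $m$ atoms and all $|\beta_j|\ge\eta_1$.

Let $\omega\ne0$ be a signed measure on these atoms. After changing its sign if necessary, $\sum_j\operatorname{sgn}(\beta_j)\omega_j\ge0$. Increase $u$ from zero until a weight of $Q-u\omega$ first vanishes. No weight has changed sign, and the total variation has not increased. So this measure is feasible and has at most $m-1$ atoms. Thus $u\|\omega\|\ge\eta_1$, while $u\|\omega\|_1\le2B$. $\square$

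**Lemma D.3** (Local geometry). *For each moderate $M$ there is a moderate $M'$ with the following property. Let $Q=\Phi(\theta)$ be $M$-poised, let $Q'\in\mathcal Q$, and put $\delta=\|Q'-Q\|$.*

1. *$\|T_Qa\|\ge|a|/M'$ for all $a\in\mathbb R^p$.*
2. *If $\delta\le1/M'$, then $Q'=\Phi(\theta')$ for some $\theta'$ with $|\theta'-\theta|\le M'\delta$.*
3. *$\operatorname{dist}(Q'-Q,V_Q)\le M'\delta^2$.*

*Proof.* For a sufficiently large admissible $r$, we have $\|\sum_j\omega_jk^r_{z_j}\|\ge\|\omega\|_1/2M$. So the matrix $(z_j^\alpha)_{j,|\alpha|\le r}$ has a right inverse of moderate norm. This gives polynomials $u_j$ of degree at most $r$ and moderate norm with $u_j(z_i)=\mathbf 1\{i=j\}$.

(1) The function $wu_j^2\,(b+v\cdot(z-z_j))$ has zero value and gradient at the other atoms. Its value and gradient at $z_j$ can be prescribed by choosing $(b,v)$, at moderate cost. Summing over $j$ gives $g\in\mathcal H$ with $T_Q^*g=a$ and $\|g\|\le M'|a|$. Now $|a|^2=\langle T_Qa,g\rangle$.

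(2) Write $Q'=\sum_h\beta'_h\delta_{z'_h}$, and form the $m\times m$ matrices

$$A_0=\Big(\int wu_iu_j\,dQ'\Big)_{ij},\qquad A_l=\Big(\int z^{(l)}wu_iu_j\,dQ'\Big)_{ij}\quad(l\le d),$$

where $z^{(l)}$ is the $l$-th coordinate. They are within $M_1\delta$ of $\operatorname{diag}(\beta_jw(z_j))$ and $\operatorname{diag}(\beta_jw(z_j)z_j^{(l)})$, respectively. For $\delta\le1/M'$, the matrix $A_0$ is therefore invertible, and $A_0^{-1}A_l$ is within $M_2\delta$ of $\operatorname{diag}(z_j^{(l)})$.

Put $Z_{hj}=u_j(z'_h)$. Then $A_0=Z^\top\operatorname{diag}(\beta'_hw(z'_h))Z$. Hence $Q'$ has $m$ atoms, $Z$ is invertible, and

$$ZA_0^{-1}A_l=\operatorname{diag}\big((z'_h)^{(l)}\big)Z.$$

Let $j(h)$ index an entry of largest modulus in row $h$ of $Z$. Reading this identity at entry $(h,j(h))$, for every $l$, gives $|z'_h-z_{j(h)}|\le M_3\delta$. Testing $Q'-Q$ against $wu_j$ now gives

$$\Big|\beta_j-\sum_{h:\,j(h)=j}\beta'_h\Big|\le M_4\delta.$$

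Since $|\beta_j|\ge1/M$, none of these sums is empty. So $j(\cdot)$ is a bijection, which proves (2).

(3) For small $\delta$, use (2) and Taylor's formula for $\Phi$, whose derivative has range in $V_Q$. Otherwise $\delta$ is itself at most a moderate multiple of $\delta^2$. $\square$

### D.2. A uniform sampling inequality

Let $\mathcal T$ consist of the functions $g=\sum_{j\le2m}(a_j+v_j\cdot\nabla_z)k_z|_{z=z_j}$ with $z_j\in\mathcal X$ and $\sum_j(a_j^2+|v_j|^2)\le1$.

**Lemma D.4.** *For each moderate $M$ there is a moderate $M'$ such that, if $n\ge Cmd\ell$, the following holds with probability at least $1-1/n$. Every $g\in\mathcal T$ with $\|g\|\ge1/M$ satisfies $\max_i|\partial_1g(X_i)|\ge1/M'$.*

*Proof.* Fix such a $g$ and put $h=\partial_1g$. Then $h\in\mathcal H$ and $\|h\|\le Cm$.

*Step 1: $\|h\|$ is not too small.* Let $\xi\sim N(0,\sigma^{-2}I)$ and $\hat g(\xi)=\sum_j(a_j+\mathrm i\,v_j\cdot\xi)e^{\mathrm i\xi\cdot z_j}$. Then $\|g\|^2=\mathbb E|\hat g|^2$ and $\|h\|^2=\mathbb E\,\xi_1^2|\hat g|^2$. Since $|\hat g|^2\le2m(1+|\xi|^2)$, the event $|\xi_1|\le t\le1$ contributes at most $Cmdt$ to $\mathbb E|\hat g|^2$. Taking $t=1/(2CmdM^2)$ gives $\|h\|\ge1/M_1$.

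*Step 2: from any $x\in\mathcal X$, a large value is reached by changing few coordinates.* The reproducing property gives

$$\|h\|^2=-\sum_j(a_j+v_j\cdot\nabla)\partial_1h(z_j).$$

On the right, replace $h$ by its Taylor polynomial at $x$ of a sufficiently large admissible degree $r_1$. This changes the sum by at most $\|h\|^2/2$. So some Taylor coefficient $c_\alpha$ with $|\alpha|\le r_1$ satisfies $|c_\alpha|\ge1/M_2$.

Choose a set $A$ of $a=\min\{d,r_1\}$ coordinates containing the support of $\alpha$. We have $a\le\ell^C$: if $s\ge e$ then $d\le\log m$, and otherwise $r_1\le e\ell^C$.

On $x+(\mathcal X\cap\mathbb R^A)$, the Taylor polynomial of degree $r_2\ge r_1$ has supremum at least $|c_\alpha|(r_2^2\sqrt d)^{-r_1}$, by Markov's inequality. Its error is at most $Cme^{-r_2}$. For a sufficiently large admissible $r_2$, we obtain a point $x_0$ that agrees with $x$ outside $A$ and satisfies $|x_0|\le2$ and $|h(x_0)|\ge1/M_3$.

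*Step 3: anti-concentration.* Apply Cartan's estimate to $h/h(x_0)$ along each ray from $x_0$ in the coordinates $A$. With

$$\gamma=M_3^{-1}(CmM_3)^{-C\log(2/\delta)},$$

the set $\{|h|<\gamma\}$ meets the first three units of each ray in length at most $\delta$. By polar coordinates, its $A$-section through $x$ has $\lambda_A$-measure at most $a(3\sqrt d)^a\delta$.

Every $x\in\mathcal X$ lies in such a section for one of at most $d^a$ sets $A$. Spreadness therefore gives

$$P_X(|h|<\gamma)\le a(3\kappa d^{3/2})^a\delta.$$

This is at most $1/2$ for some $\delta$ with $\log(1/\delta)\le\ell^C$. Then $1/\gamma$ is moderate and does not depend on $g$.

*Step 4: uniformity.* One of the sets $\{\pm h\ge\gamma\}$ has probability at least $1/4$. Define $g^r$ by replacing $k_z$ with $k_z^r$. Take $r$ admissible and so large that $|\partial_1g^r-h|\le\gamma/4$ on $\mathcal X$ for all $g\in\mathcal T$.

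For fixed $y$, the value $\partial_1g^r(y)$ is a polynomial of degree at most $r+1$ in the $2m(2d+1)$ parameters of $g$. By the net theorem, with probability at least $1-1/n$ the sample meets every set $\{\pm\partial_1g^r>\gamma/2\}$ of probability at least $1/4$. At such a sample point, $|h|>\gamma/4$. $\square$

### D.3. Proof of Theorem 4.2

By Lemmas D.1 and D.2, $Q=R(x)$ is $M$-poised outside an event of probability $1/n$. By Lemmas D.3(1) and D.4, outside one more such event,

$$|D_x^*T_Qa|\ge|a|/M\qquad(a\in\mathbb R^p).\tag{4}$$

Next we show that, outside a third such event,

$$|D_x^*(Q'-Q)|\ge\|Q'-Q\|/M\qquad(Q'\in\mathcal Q).\tag{5}$$

Put $\delta=\|Q'-Q\|$. By Lemma D.3(3), $Q'-Q=T_Qa+h$ with $\|h\|\le M\delta^2$. For $\delta\le1/M_1$ this forces $|a|\ge\delta/(C\sqrt m)$, and (4) gives (5). For $\delta>1/M_1$, apply Lemma D.4 again, to $(Q'-Q)/2B\in\mathcal T$.

Define, on $\mathbb R^{nd}$,

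$$F_{Q'}(x)=\langle\mu_x,Q'\rangle-\tfrac12\|Q'\|^2,\qquad\Psi=\max_{Q'\in\mathcal Q}F_{Q'}.$$

The gradients and Hessians of all $F_{Q'}$ are bounded by $CB$. Hence $\Psi$ is $CB$-Lipschitz and $\Psi+CB|\cdot|^2$ is convex.

Let $\psi$ be the restriction of $\Psi$ to a coordinate line. Its second derivative is a measure of total variation at most $CB$ on $[-2,2]$. Let $H\ge CB$. By the Hardy–Littlewood maximal inequality, all $t\in[-1,1]$ outside a set of length $CB/H$ satisfy $|\psi''|([t-u,t+u])\le Hu$ for $0<u\le1$. At these points $\psi$ is differentiable and

$$\psi(t+u)\le\psi(t)+\psi'(t)u+Hu^2\qquad(u\in\mathbb R),$$

where the Lipschitz bound handles $|u|>1$.

Take $H=Cn^2d^{3/2}\kappa B$. By spreadness, with probability at least $1-1/n$ this inequality holds at $x$ in all $nd$ coordinate directions $e_j$. Write $x+v$ as the average of the points $x+nd\,v_je_j$ and use convexity. This gives, for some vector $\zeta$,

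$$\Psi(x+v)\le\Psi(x)+\zeta\cdot v+M|v|^2\qquad(v\in\mathbb R^{nd}).$$

Since $F_Q\le\Psi$ with equality at $x$, we have $\zeta=D_x^*Q$. Since $F_{Q'}\le\Psi$, Taylor's formula gives

$$F_Q(x)-F_{Q'}(x)\ge D_x^*(Q'-Q)\cdot v-(M+CB)|v|^2 .$$

Maximizing over $v$ and using (5) proves (2). Four events of probability at most $1/n$ were excluded. Inner regularity provides the compact set $E$, on which (4) also holds. $\square$

We record two consequences. Adding (2) to the optimality inequality at $y$ gives

$$\|R(x)-R(y)\|\le M|x-y|\qquad(x,y\in E).\tag{6}$$

Also, for $x\in E$ and $Q=R(x)$,

$$h\perp V_Q,\ \ \|h\|\le1/M'\quad\Longrightarrow\quad Q\text{ is the unique minimizer of }\|\mu_x+h-\cdot\|\text{ on }\mathcal Q.\tag{7}$$

Indeed, adding $h$ changes the left side of (2) by $-2\langle h,Q'-Q\rangle$. By Lemma D.3(3), this has modulus at most $2M\|h\|\|Q'-Q\|^2$.

### D.4. Proof of Theorem 4.3

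Fix $x\in E$ and $Q=R(x)=\Phi(\theta)$. By (4) and maximal volume, $T_Q^*D_x$ has a $p\times p$ submatrix $A$ with $\|A^{-1}\|\le M$. Let $U(x)$ index its columns, breaking ties by a fixed order.

Put $\mu^L_x=n^{-1}\sum_ik^L_{x_i}$, which is a function of $\mathrm{Mom}_L(x)$. Let $R_0$ be a Borel selection of a nearest point of $\mathcal Q$ to this element. Put $\epsilon=e^{-L/2}$. The moderate numbers below do not depend on $L$. We take $L$ admissible and so large that $\epsilon$ is small compared with their reciprocals.

For $\xi\in\mathbb R^{U(x)}$ with $|\xi|\le\epsilon$, define

$$G(x,\theta,\xi)=T_{\Phi(\theta)}^*\big(\mu^L_{x+\xi}-\mu_x\big),$$

where $T_{\Phi(\theta)}$ is formed from the locations in $\theta$. The Taylor bounds give

$$|G(x,\theta,0)|\le M\epsilon^2,\qquad\|\partial_\xi G-A\|\le M\epsilon,\qquad\|\partial_{(x,\theta)}G\|\le M\epsilon.\tag{8}$$

The last bound holds for all $x\in\mathcal X^n$ and all locations in $\mathcal X$. This is because $\mu^L_{x+\xi}-\mu_x$ and its derivative in $x$ both have norm $O(\epsilon)$.

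By (8), the map $\xi\mapsto\xi-A^{-1}G$ is a $\frac12$-contraction of the $\epsilon$-ball into itself. Let $\xi(x)$ be its fixed point, which does not depend on the ordering of the atoms. Put $x'=x+\xi(x)$. Then $h=\mu^L_{x'}-\mu_x$ is orthogonal to $V_Q$ and has norm at most $C\epsilon$. By (7), $R_0(\mathrm{Mom}_L(x'))=Q$.

It remains to prove the expansion bound. It is immediate if $|x-y|\ge4\epsilon$. Otherwise, (6) and Lemma D.3(2) let us order the atoms so that $|\theta(x)-\theta(y)|\le M|x-y|$. The contraction property and (8) then give

$$\frac{|\xi(x)-\xi(y)|}{2M}\le|G(x,\theta(x),\xi(y))|=|G(x,\theta(x),\xi(y))-G(y,\theta(y),\xi(y))|\le M'\epsilon|x-y|.$$

Hence $|\xi(x)-\xi(y)|\le|x-y|/2$. $\square$

### D.5. Proof of Theorem 4.4

**Lemma D.5** (Integrated Sard bound). *Let $F:\mathbb R^q\to\mathbb R^N$ be polynomial of degree at most $r$, where $r\ge1$. Let $J=\det(DF\,DF^\top)^{1/2}$ and*

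$$j_F(y)=\min\{J(u):u\in[-1,1]^q,\ F(u)=y\},$$

*with $\min\emptyset=\infty$. Then $\int_{\mathbb R^N}dy/j_F(y)\le(CNr)^q$.*

*Proof.* If $q<N$, the image is null. Assume $q\ge N$. For each relatively open face $\Omega$ of the box, consider the map

$$\Theta_\Omega(u,v)=\big(\nabla_\Omega J^2(u)-D_\Omega F(u)^\top v,\ F(u)\big),\qquad(u,v)\in\Omega\times\mathbb R^N.$$

By the theorems of Sard and Fubini, there are arbitrarily small $b\in\mathbb R^q$ with the following property. For almost every $y$ and every $\Omega$, the point $y$ is a regular value of $F|_\Omega$, and $(b_\Omega,y)$ is a regular value of $\Theta_\Omega$. Here $b_\Omega$ is the part of $b$ along the face.

Fix such a $b$. Let $Z_\Omega$ be the set of $(u,v)$ at which the first component of $\Theta_\Omega$ equals $b_\Omega$ and $D\Theta_\Omega$ is invertible. It is an $N$-dimensional manifold, on which $y=F(u)$ is a local coordinate.

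For a regular $y$ in the image, minimize $J^2(u)-b\cdot u$ over the fiber in the box. The minimizer satisfies $J(u)^2\le j_F(y)^2+2|b|_1$. Together with its Lagrange multiplier, it lies in some $Z_\Omega$. Since $DF\cdot\partial u/\partial y$ is the identity, the Cauchy–Binet formula gives

$$1\le J(u)\sum_{|I|=N}|\det\partial u_I/\partial y|.$$

Integrating in $y$ and applying the area formula yields

$$\int\frac{dy}{(j_F(y)^2+2|b|_1)^{1/2}}\le\sum_\Omega\sum_{|I|=N}\int_{[-1,1]^I}\mathcal N_{\Omega,I}(t)\,dt.$$

Here $\mathcal N_{\Omega,I}(t)$ counts the points of $Z_\Omega$ with $u_I=t$ at which $u_I$ is a local coordinate. These points are nondegenerate solutions of $\dim\Omega$ polynomial equations, of degree at most $2Nr$. The $\dim\Omega$ unknowns are $v$ and the remaining free coordinates of $u$. By Bézout's bound, the right side is at most $3^q2^q2^N(2Nr)^q$. Let $b\to0$ and apply Fatou's lemma. $\square$

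**Proof of the theorem.** Rescale the cube to $[-1,1]^d$. Let $\varphi(z)\in\mathbb R^N$ list the nonconstant monomials of degree at most $L$. Thus $L\le N\le(2L)^d$, and $F(x):=\mathrm{Mom}_L(x)=\sum_i\varphi(x_i)$.

Every statistic is $nd$-compressible, by taking $U$ to contain all coordinates. We may therefore assume $N\le n$. The vectors $\partial_l\varphi(z)$ span $\mathbb R^N$, so some $N\times N$ minor of $DF$ is a nonzero polynomial. Hence $DF(x)$ has rank $N$ outside a null set.

Let $E_U$ be the set of full-rank $x$ for which the $N$ columns indexed by $U$ form a maximal-volume submatrix $A=A_U(x)$. Our aim is to bound $1/|\det A|$ by one integrable function of $F(x)$.

*Step 1: grouping the records.* Fix $x\in E_U$ and put $g=A^{-1}\varphi$. By maximal volume, all the $x_i$ lie in

$$Y=\{z\in[-1,1]^d:\ \|Dg(z)\|_{\mathrm F}^2\le dN\}.$$

By Milnor's bound, $Y$ has at most $N_0=C_dL^d$ components. Apply Lemma D.5 to a scalar coordinate $g_a$. It shows that $g_a(Y)$ has length at most $\sqrt{dN}(CL)^d$. The image of each component is an interval. Hence every coordinate of $g$ varies by at most $(2n)^{C_d}$ on each component.

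*Step 2: a representation with few parameters.* Let $n_b$ count the records in the $b$-th occupied component. Consider nonnegative weights $t_i$ such that $\sum_it_i\varphi(x_i)=F(x)$ and the total weight in component $b$ is $n_b$. The choice $t_i=1$ is feasible. By Carathéodory's theorem, some solution has at most $N+N_0$ nonzero weights, of which $q_b\ge1$ lie in component $b$.

Call $\varpi=(n_b,q_b)_b$ the *pattern*. There are at most $(n+1)^{2N_0}$ patterns. Each defines a polynomial map

$$F_\varpi(z,u)=\sum_b\Big[n_b\varphi(z_{b1})+n\sum_{h=2}^{q_b}u_{bh}\big(\varphi(z_{bh})-\varphi(z_{b1})\big)\Big].$$

It has degree at most $L+1$ and at most $(d+1)(N+N_0)$ variables, which range over $[-1,1]$.

Take the $z_{bh}$ to be the retained records, and the $u_{bh}$ to be their weights divided by $n$. Then $F_\varpi(z,u)=F(x)$. At this point, each column of $DF_\varpi$ is either $t_i\partial_l\varphi(x_i)$, or $n(\varphi(x_i)-\varphi(x_{i'}))$ with $x_i,x_{i'}$ in the same component. By Step 1, all entries of $A^{-1}DF_\varpi$ are at most $(2n)^{C_d}$ in modulus. Hadamard's inequality gives

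$$j_{F_\varpi}(F(x))\le(2n)^{C_dN}|\det A|.$$

*Step 3: the reference measure.* Put $\Upsilon=\sum_\varpi1/j_{F_\varpi}$, which does not depend on the data. By Step 2 and Lemma D.5,

$$\frac1{|\det A_U(x)|}\le(2n)^{C_dN}\,\Upsilon(F(x))\quad(x\in E_U),\qquad\int\Upsilon\le(2n)^{C_dL^d}.$$

Fix $x_{-U}$. By Bézout's bound, each value of $F$ has at most $L^N$ preimages $x_U$ with $x\in E_U$. The area formula gives

$$\operatorname{Leb}\{x_U:x\in E_U,\ F(x)\in\mathcal A\}\le L^N(2n)^{C_dN}\int_{\mathcal A}\Upsilon.$$

Taking $\rho$ proportional to $\Upsilon(y)\,dy$ proves (1). $\square$

### D.6. Proofs of Theorems 4.5 and 4.6 and Corollary 4.7

**First bound in (3).** For $x\in E$, order the atoms of $R(x)=\Phi(\theta)$ lexicographically. The feasible parameters with the same weight signs form a polytope, and $\theta$ lies in the relative interior of one of its faces $\Omega$. Since no weight vanishes, at most $2^{m+1}3^{md}$ faces occur.

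Let $q=\dim\Omega\le p$. Let $G(\theta,x)$ be the gradient of $\frac12\|\mu_x-\Phi(\theta)\|^2$ along $\Omega$, so that $G(\theta(x),x)=0$. For a direction $v$ along $\Omega$,

$$\nabla_x\langle G,v\rangle=-D_x^*D\Phi(\theta)v.$$

Also $D\Phi(\theta)v=T_Qa$ with $|a|\ge|v|/M$, because $|\beta_j|\ge1/M$. By (4) and maximal volume, there is a set $U$ of $q$ coordinates with $\|(\partial_{x_U}G)^{-1}\|\le M$.

Fix $\Omega$, $U$ and $x_{-U}$, and divide the range of $x_U$ into at most $M_2^q$ cubes of diameter at most $1/M_1$. The first two derivatives of $G$ are moderately bounded. So, for $M_1$ large, two points $x,y$ assigned to $(\Omega,U)$ and lying in the same cube satisfy

$$\frac{|x-y|}{2M}\le|G(\theta(x),y)|=|G(\theta(x),y)-G(\theta(y),y)|\le M|\theta(x)-\theta(y)|.$$

Thus, on each cube, $x_U$ is a Lipschitz function of $\theta$ with a moderate constant. The $\lambda_U$-measure of the assigned points with $R(x)\in\mathcal A$ is therefore at most $M_3^{p}\operatorname{vol}_q(\Omega\cap\Phi^{-1}\mathcal A)$. For $q=0$ this holds with counting measure.

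Let $\rho$ be the normalized sum of these face measures, whose total mass is at most $M^p$. Then (1) holds with $K\le Cp\log M_4\le md\,s\ell^C$.

**Second bound in (3).** By rescaling, apply Theorem 4.4 on $(2\mathcal X)^n$ with the degree $L$ of Theorem 4.3. This gives sets $E'_{U_2}$, a measure $\rho'$, and $K'=C_dL^d\log(2n)$.

Consider the points $x\in E$ with $U(x)=U_1$ and $x'\in E'_{U_2}$, and put $U=U_1\cup U_2$. On each $U_1$-section, the inverse of $x\mapsto x'$ is 2-Lipschitz. Use this on each section, and then apply Fubini's theorem and (1) in the coordinates $U_2$. For fixed $x_{-U}$, the points considered that have $R(x)\in\mathcal A$ then have $\lambda_U$-measure at most

$$4^{|U|}e^{K'}\rho'(R_0^{-1}\mathcal A).$$

The same Lipschitz bound shows that the $x$ for which $x'$ lies in the exceptional null set form a null set. Each $U$ arises from at most $3^{|U|}$ pairs $(U_1,U_2)$. So $R$ is $C(p+K')$-compressible, and $C(p+K')\le C_dm\ell^{Cd}$. This proves Theorem 4.5.

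**The risk bounds.** If $n<Cmd\ell$, Theorem 4.6 is trivial after enlarging the constants in (3). Otherwise, combine Theorems 3.2, 4.2 and 4.5. Spread laws are absolutely continuous, so the null set has probability zero. The factor $\log(8nd\kappa)\le2\ell$ is absorbed into (3).

For Corollary 4.7, use the first term of (3) when $d\ge2/\varepsilon$, and the second term otherwise. $\square$

## E. Proofs for Section 5

### E.1. Proof of Theorem 5.1

The upper bound is Theorem 4.6. For the lower bound, put $r=\lfloor s\rfloor-1\ge\log n-2$. Polynomials of degree at most $r$ form a space of dimension at most $m$. By Carathéodory's theorem, a probability measure on at most $m$ sample points matches all their empirical averages. Optimality gives

$$\|\mu_X-R\|\le C^rr^{-r/2}.\tag{9}$$

Let $j$ be the largest odd integer with $d(j-1)\le r/2$. The function $q(t)=\sin(j\arcsin t)/(jt)$ is, up to sign, a Chebyshev polynomial divided by $jt$. It has degree $j-1$ and coefficient norm at most $3^j$. It satisfies $q(0)=1$ and $|q(t)|\le\min\{1,1/(j|t|)\}$ on $[-1,1]$. For a candidate feature $z$, put

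$$g(y)=\frac{w(y)}{w(z)}\prod_{l=1}^dq\Big(\frac{\sqrt d\,(y^{(l)}-z^{(l)})}2\Big).$$

Then $g(z)=1$ and $\|g\|\le C_d^rr^{r/4}$. Also $P_Xg^2\le C\kappa(4/j)^d\le v:=C_d\kappa/m$, where we take $C_d\ge1$. By (9), the observable statistic $Z=n(\langle R,g\rangle-P_Xg)$ equals $\sum_i(g(X_i)-P_Xg)+o(1)$, uniformly in $z$ and the data.

Put $b=4\sqrt{nv}\ge4$, and let $\chi$ clip its argument to $[-1,1]$. The adversary declares membership with probability $(1+\chi(Z/b))/2$.

Condition on $z$, and let $W$ be the centered sum over $n-1$ independent records. For a nonmember, the remaining term has mean absolute value at most $\sqrt v$. Hence

$$\mathbb E\chi(Z/b)\le\mathbb E\chi(W/b)+(\sqrt v+o(1))/b.$$

For a member, the remaining term is $1-P_Xg\in[1/2,3/2]$. Chebyshev's inequality gives $\Pr(|W|\le b/2)\ge3/4$, and $\chi$ is nondecreasing. Hence

$$\mathbb E\chi(Z/b)\ge\mathbb E\chi(W/b)+(3/8-o(1))/b.$$

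Since $v\to0$, the success probability exceeds $1/2$ by at least $1/(16b)\ge c_0\sqrt{m/n}$. $\square$

### E.2. Proof of Theorem 5.2

In this proof, moderate numbers are defined with $\kappa=1$. Take $d'$ and $t$ as in Lemma D.1. Choose centers $c_1,\dots,c_m\in\frac12\mathcal X$ from an equally spaced grid with $t$ values in each of the first $d'$ coordinates. Their tensor-product Lagrange polynomials have admissible degree and moderate norm. So $\|\omega\|\ge\|\omega\|_1/M$ for signed measures $\omega$ on the centers.

Let $X=c_J+\tau V$, with $J$ uniform on $[m]$ and $V\sim\lambda$. This law is $1/\tau$-spread. We choose $1/\tau$ moderate and sufficiently large.

With probability at least $1-n^{-2}$, every cluster is occupied. Let $n_j$ and $\bar x_j$ be the size and mean of cluster $j$. The measure $Q^\circ=\sum_j(n_j/n)\delta_{\bar x_j}$ is then $\max\{2M,n\}$-poised. Taylor's formula gives $\|\mu_X-Q^\circ\|\le C\tau^2$, so $\|R-Q^\circ\|\le2C\tau^2$. By Lemma D.3(2), the atom $z_j$ of $R$ nearest to $c_j$ satisfies

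$$|z_j-\bar x_j|\le M'\tau^2\le\tau n^{-3}.$$

Given a candidate $c_j+\tau u$, declare membership when $u\cdot(z_j-c_j)>0$. By symmetry, a nonmember is accepted with probability at most $1/2$. When all clusters are occupied, a member is accepted if $W>n^{-2}-|u|$. Here $W$ is the sum of $V_i\cdot u/|u|$ over the other records in its cluster.

Given $(j,u)$, the variable $W$ is a mixture of sums of independent symmetric uniform variables. It is therefore symmetric and unimodal, and its variance is at most $v=n/(3md)$. Chebyshev's inequality and unimodality give

$$\Pr(|W|<1/4)\ge\tfrac34\min\{1,1/(8\sqrt v)\}.$$

Since $|u|\le1$ and $\mathbb E|u|^2=1/3$, we have $\Pr(|u|\ge1/2)\ge1/9$. Also $\Pr(|u|\le n^{-2})\le1/n$. A member is thus accepted with probability at least $1/2+c\sqrt{md/n}-2/n$. $\square$

### E.3. Proof of Theorem 5.3

We first show that the law of $R$ has no atoms. The records are almost surely distinct, so the residual is positive when $m<n$. By Lemma D.2, $R$ then has $m\ge2$ atoms. Fix such a measure $Q$ and put $\omega=\operatorname{sgn}(\beta_1)\delta_{z_1}-\operatorname{sgn}(\beta_2)\delta_{z_2}$. Both $Q\pm t\omega$ are feasible for small $t$. So $R(x)=Q$ forces $\langle\mu_x-Q,\omega\rangle=0$. This is a nontrivial analytic equation in $x$, and it holds only on a null set.

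Partition $\mathcal X$ into $b$ pairs of cells $C_j^\pm$, all of equal measure. Let $\Xi=(\Xi_i)_i$ list the cells of the records. Let $e_j\in\{\pm1\}$ indicate which cell of pair $j$ contains more records, with ties broken by fair coins.

The finitely many conditional laws of $R$ given $\Xi$ are nonatomic. By Lyapunov's convexity theorem, some Borel set has probability $1/2$ under all of them. Let $\zeta(R)=1$ on this set and $-1$ elsewhere. Then $\zeta(R)$ is a fair sign, independent of $\Xi$ and the coins. Define the model by

$$f=\zeta(R)\,(e_1,\dots,e_b).$$

*Model-only view.* Given that record $i$ lies in $C_j^\pm$, the signs $e_{j'}$ with $j'\ne j$ are independent, fair, and independent of $e_j$. Hence $f$ is uniform and independent of $\Xi_i$.

Let $Z$ consist of $\Xi$ and the coins. Given $Z$, the records are independent and $f$ takes two values. The chain rule gives

$$\sum_iI(S_i;f)\le\sum_iI(S_i;f\mid Z)\le\log2.$$

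Pinsker's inequality yields $G_0^\star\le1/2+n^{-1/2}$.

*Full view.* The adversary recovers every $e_j$, and accepts a candidate in $C_j^\pm$ when $e_j=\pm1$. A nonmember is accepted with probability $1/2$. For a member, let $Y$ be the difference between the counts of the other records in the two cells of its pair. The acceptance probability is

$$\tfrac12+\tfrac12\Pr(Y=0)+\tfrac14\Pr(|Y|=1).$$

A simple random walk of $t$ steps ends in $[-1,1]$ with probability at least $c/\sqrt{t+1}$. Here $\mathbb Et\le n/b$, so Jensen's inequality gives $\Pr(|Y|\le1)\ge c\sqrt{b/n}$. $\square$
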